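# Qualitative Analysis of Robust MDPs without Rectangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), the transition function is only known to lie in an uncertainty set. Suppose that this function is fixed but hidden, and that the set may couple different states. It is then undecidable whether some policy reaches a target with probability at least 1/2. We show that the corresponding questions for probability 1 are decidable.

Our main result is a Helly-type theorem. For any compact uncertainty set over $n$ states and $m$ state-action pairs, the reachability value is 1 if and only if it is 1 for every subset of at most $m^n$ transition functions. The same bound holds for almost-sure parity, and for limit-sure parity when convergence is required in each model separately. For polytopes, we deduce that almost-sure analysis is PSPACE-complete and that these limit-sure problems are coNEXP-complete. The latter lower bound already holds for the convex hull of an explicit list of MDPs.

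## 1. Introduction

**Robust MDPs and Rectangularity.** An RMDP replaces the transition function of an MDP by a set of candidates (Nilim & El Ghaoui, 2005; Iyengar, 2005). Most algorithms require this set to be *rectangular*, which here means a product of one set per state-action pair. Rectangularity fails when a physical parameter affects several transitions, or when a confidence region bounds the total estimation error.

**Static vs Dynamic Uncertainty.** A *dynamic* environment chooses new probabilities at every step, so coupling between states does not restrict it. A *static* environment chooses once, which models an unknown system that does not change. The agent can then learn from her observations, but the actions that provide information may be dangerous.

For $\omega$-regular objectives, static uncertainty leads outside rectangularity even if the input is rectangular. The product with an automaton makes several copies of each state, and all copies share the same unknown probabilities.

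**Qualitative Analysis.** Asadi et al. (2025) ask when a reachability or parity objective can be guaranteed with probability 1 (almost-sure) or with probability arbitrarily close to 1 (limit-sure). They treat rectangular sets and a dynamic environment. We study these questions for arbitrary compact sets, a static environment and unrestricted policies. In this setting, policy existence at threshold 1/2 is undecidable even for polytopes (Suilen & Pérez, 2026).

**Contributions.**

1. We prove that failure of qualitative winning has a witness consisting of at most $m^n$ models (Theorems 3.4 and 3.6). The bound is nearly tight.
2. We derive decision procedures and lower bounds, summarized in Table 1.
3. We give a polynomial-time algorithm for almost-sure reachability under a global $L_1$ error budget smaller than 2.

| Uncertainty set | Almost-sure | Limit-sure |
|---|---|---|
| Finite list (previously known) | PSPACE-complete | PSPACE-complete |
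| Rectangular, automaton objective | PSPACE-complete | PSPACE-complete |
| Polytope | PSPACE-complete | coNEXP-complete |
| Semialgebraic | PSPACE-complete | coNEXP-hard, in EXPSPACE |

*Table 1. Complexity for reachability and parity objectives.*

One qualification applies. For reachability, the last column concerns the usual max-min value. For parity, it concerns the existence of policies whose success probability tends to 1 in each model. This is equivalent to max-min value 1 when positive transition probabilities are bounded away from zero. Otherwise the two notions can differ, and we leave the max-min problem for parity open.

**Technical Novelty.** With a continuum of models, finitely many samples do not identify a distribution, and induction on the number of remaining models is unavailable. We instead introduce certificates for the environment, called *trap trees*, whose depth is bounded by the number of states. If no certificate exists, we construct a good policy for every prior, and a minimax argument yields one policy for all models. The lower bound exploits the fact that a single unknown probability can encode an exponentially long string.

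**Related Works on Robust MDPs.** Wiesemann et al. (2013) show that evaluating a fixed policy is NP-hard for non-rectangular polytopes. Besides their undecidability result, Suilen & Pérez (2026) approximate the discounted value and classify the bounded-memory problem. Recent algorithms for $\omega$-regular objectives (Asadi et al., 2026; Bahmani et al., 2026) use rectangular sets and dynamic environments. Winkler et al. (2019) study the complexity of reachability in parametric MDPs.

**Related Works on Multi-Environment MDPs.** The closest work treats finite uncertainty sets, introduced by Raskin & Sankur (2014). There, almost-sure winning is PSPACE-complete (van der Vegt et al., 2023; Suilen et al., 2024), and so is limit-sure winning (Chatterjee et al., 2025). Bordais & Raskin (2026) show that the worst-case and Bayesian value-1 problems coincide for finite sets.

From this line of work we take the ideas of safe actions, revealing transitions and learning by sampling. Chatterjee et al. (2025) also show that almost-sure winning depends only on supports, which reduces our almost-sure problem to an exponentially long list of models. Limit-sure winning does not depend only on supports, and it is our main subject.

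## 2. Model Definition and Preliminaries

**RMDPs.** Let $\mathcal S$ be a set of $n$ states, each with a nonempty finite set $\mathcal A(s)$ of actions. Let $\Lambda$ be the set of all $m$ *pairs* $(s,a)$ with $a\in\mathcal A(s)$. We call $s$ the source of $(s,a)$, and write $\Lambda(X)$ for the pairs with source in $X$.

A *model* $P$ assigns a *row* $P_\alpha\in\Delta(\mathcal S)$ to each pair $\alpha$. An *edge* is an element $(\alpha,t)$ of $\Lambda\times\mathcal S$. The support $\operatorname{supp}(P)$ consists of the edges with $P_\alpha[t]>0$. An RMDP is a triple $(\mathcal S,\mathcal A,\mathcal U)$, where $\mathcal U$ is a nonempty compact set of models.

As an input, a *polytope* is given by rational vertices or by rational linear inequalities, possibly with auxiliary variables. A *semialgebraic* set is given by an existential formula over the reals.

**Policies.** A policy $\sigma$ maps histories to distributions over available actions. It does not see the model. We write $\mathbb P^\sigma_P(s)$ for the induced measure on runs from $s$.

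A policy is *finite-memory* if it is computed by a deterministic finite automaton that reads the history and outputs rational distributions. There are countably many such policies. By Kuhn's theorem, a finite mixture of policies is equivalent to a single policy, and this policy does not depend on $P$.

**Objectives and Values.** For priorities $c:\mathcal S\to\mathbb N$, a run satisfies $\mathit{Parity}(c)$ if the largest priority seen infinitely often is even. For reachability of $T$, we may assume that $T$ cannot be left, since its original rows can be moved to unreachable states. Reachability is then the parity objective with priority 2 on $T$ and 1 elsewhere. For nonempty $K\subseteq\mathcal U$, put

$$\ell(\sigma,s,P)=1-\mathbb P^\sigma_P(s)[\mathit{Parity}(c)],\qquad \mathit{Val}^s_K=\sup_\sigma\inf_{P\in K}\bigl(1-\ell(\sigma,s,P)\bigr).$$

**End Components.** Let $G$ be a set of edges. A nonempty set $D$ of pairs is an *end component* of $G$ if:

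- every pair of $D$ has an edge in $G$;
- all these edges end in sources of $D$;
- these edges strongly connect the sources of $D$.

It is *good* if the largest priority of its sources is even. The end components of $P$ are those of $\operatorname{supp}(P)$. Under any policy, the pairs used infinitely often almost surely form an end component of $P$ (Baier & Katoen, 2008, Chapter 10).

**Problem Statement.** We want to decide whether a state $s$ is winning for $\mathcal U$ in the following senses.

1. (Almost-Sure) Some $\sigma$ has $\ell(\sigma,s,P)=0$ for all $P\in\mathcal U$.
2. (Limit-Sure) $\mathit{Val}^s_{\mathcal U}=1$.
3. (Pointwise Limit-Sure) Some sequence $(\sigma_k)$ has $\ell(\sigma_k,s,P)\to0$ for all $P\in\mathcal U$.

Each condition implies the next.

## 3. Algorithm

We first define the certificates and then use them for both kinds of analysis. Complete proofs are in the appendices.

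### 3.1. Trap Trees

A *trap* is a triple $(X,Z,P)$ consisting of a set $X$ of states, a set $Z\subseteq\Lambda(X)$ and a model $P$, such that

- $P_\beta[X]=1$ for all $\beta\in Z$, and
- $Z$ contains no good end component of $P$.

The set $Z$ may be empty. The pairs in $\Lambda(X)\setminus Z$ are the *exits*. To win in $P$ from $X$, the agent must use an exit. A trap tree answers each exit with models that she cannot have ruled out while using $Z$.

**Definition 3.1.** A *strong trap tree at $s$* is a finite tree defined inductively. Its root is a trap $(X,Z,P)$ with $s\in X$. For each exit $\alpha$, it has a state $t_\alpha$ and a strong trap tree $\mathcal T_\alpha$ at $t_\alpha$. Every model $Q$ occurring anywhere in $\mathcal T_\alpha$ must satisfy

1. $Q_\alpha[t_\alpha]>0$, and
2. $Q_\beta=P_\beta$ for all $\beta\in Z$.

A *weak* trap tree is defined in the same way, with the equality in condition 2 replaced by $\operatorname{supp}(Q_\beta)\supseteq\operatorname{supp}(P_\beta)$. A tree is *over $K$* if all its models lie in $K$.

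**Example.** Let $p\in[0,1]$ be unknown, and let $\top$ be the target. At $s$, the action *sample* moves to $s'$ with probability $(1+p)/3$ and otherwise stays. The state $s'$ returns to $s$. The actions *left* and *right* move from $s$ to $u$ and $v$, respectively. The state $u$ moves to $\top$ with probability $1-p$, and $v$ does so with probability $p$. Otherwise they stay.

Take the trap on $\{s,s'\}$ with exits *left* and *right*. Answer *left* by the trap $\{u\}$ with $p=1$, and *right* by the trap $\{v\}$ with $p=0$. This tree is weak but not strong, since the two models have different sampling rows. Indeed, $s$ is not almost-sure winning, but the agent wins limit-surely by sampling before she chooses. Against a dynamic environment her value would be 0.

**Lemma 3.2.** *The following assertions hold.*

1. *(Size) If there is a weak or strong trap tree at $s$ over $K$, then there is one of the same kind with at most $n$ nodes on each branch, and hence at most $m^n$ nodes.*
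2. *(Soundness) Let $F$ be the set of models in a trap tree at $s$. If the tree is weak, then $s$ is not almost-sure winning for $F$. If it is strong, then $\mathit{Val}^s_F<1$.*

**Safe Exploration.** Fix one of the two kinds of tree. Let $W(K)$ be the set of states at which there is no such tree over $K$. Then $K'\subseteq K$ implies $W(K)\subseteq W(K')$, and $W(\varnothing)=\mathcal S$. For an edge $e$, put $K[e]=\{Q\in K:e\in\operatorname{supp}(Q)\}$. A pair $\alpha$ is *safe* for $K$ if its source lies in $W(K)$ and

$$t\in W(K[(\alpha,t)])\quad\text{for every }t\in\mathcal S.$$

Let $E$ be a set of edges and $L$ a set of pairs. A nonempty set $K$ is *$(E,L)$-consistent* if all its models have every edge of $E$ in their support, and all have the same rows on $L$.

The *exploration policy* $\tau_{K,E}$ starts by choosing uniformly among the safe pairs at the current state. When it first visits a source of a good end component $D$ of $E$ made of safe pairs, it selects one such $D$. From then on it chooses uniformly within $D$. In either mode, exploration ends as soon as an edge outside $E$ is taken.

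**Lemma 3.3.** *Let $K$ be $(E,L)$-consistent, $s\in W(K)$ and $P\in K$. Run $\tau_{K,E}$ from $s$ in $P$.*

1. *(Safety) The policy is well defined and stays in $W(K)$ until exploration ends. If it ends with the edge $e=(\alpha,t)$, then $t\in W(K[e])$.*
2. *(Progress) For weak trees, almost every run on which exploration never ends satisfies the objective. For strong trees, almost every such run satisfies the objective or uses some pair outside $L$ infinitely often.*

### 3.2. Almost-Sure Analysis

Weak trees depend only on supports. We therefore use an oracle $\mathit{support}(G)$, which tells whether some model in $\mathcal U$ has support exactly $G$. Algorithm 1 searches for a tree one branch at a time. The set $E$ holds required edges and $N$ holds forbidden edges. The *frozen* mode is used only in Section 3.4.

**Algorithm 1.** $\mathit{Refute}(s,E,N,k)$

```
if k = 0: return false
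for each edge set G with E ⊆ G, G ∩ N = ∅ and support(G):
    for each (X, Z) with s ∈ X that forms a trap with support G:
        E' = E ∪ (G ∩ (Z × S))
        N' = N ∪ ((Z × S) \ G) in frozen mode, and N' = N otherwise
        if every exit α has a state t with Refute(t, E' ∪ {(α,t)}, N', k−1):
            return true
return false
```

**Theorem 3.4.** *For every RMDP, parity objective and state $s$, the following assertions hold.*

1. *(Characterization) The state $s$ is almost-sure winning for $\mathcal U$ if and only if there is no weak trap tree at $s$ over $\mathcal U$. Equivalently, $s$ is almost-sure winning for every subset of at most $m^n$ models. A finite-memory policy suffices.*
2. *(Complexity) This is the case if and only if $\mathit{Refute}(s,\varnothing,\varnothing,n)$ returns false. The problem is in PSPACE for semialgebraic sets.*

### 3.3. Limit-Sure Analysis

For strong trees, exploration may also make progress by sampling a row many times. The samples never determine the row exactly. Under a fixed prior, however, they predict with high probability a continuation policy that is suitable for the exact row.

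**Lemma 3.5.** *Let $K$ be a Borel set of models with no strong trap tree at $s$ over $K$. For every Borel probability measure $\mu$ on $K$ and every $\varepsilon>0$, some finite-memory policy $\sigma$ satisfies $\int\ell(\sigma,s,P)\,d\mu(P)<\varepsilon$.*

For $\eta>0$, let $\mathcal U_\eta$ be the set of models in $\mathcal U$ whose positive entries are all at least $\eta$. The following is our main theorem.

**Theorem 3.6.** *For every RMDP, parity objective and state $s$, the following assertions hold.*

1. *(Characterization) These conditions are equivalent:*
   - *(a) there is no strong trap tree at $s$ over $\mathcal U$;*
   - *(b) $\mathit{Val}^s_F=1$ for every nonempty $F\subseteq\mathcal U$ with $|F|\le m^n$;*
   - *(c) $\inf_\sigma\int\ell(\sigma,s,P)\,d\mu(P)=0$ for every prior $\mu$ on $\mathcal U$;*
   - *(d) $\mathit{Val}^s_{\mathcal U_\eta}=1$ whenever $\mathcal U_\eta\neq\varnothing$;*
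   - *(e) $s$ is pointwise limit-sure winning.*
2. *(Reachability) For reachability objectives, they are also equivalent to $\mathit{Val}^s_{\mathcal U}=1$. Finite mixtures of finite-memory policies then come arbitrarily close to this value.*
3. *(Complexity) The conditions can be decided in coNEXP for polytopes and in EXPSPACE for semialgebraic sets.*

**Example.** Item 2 does not extend to parity. In the previous example, give $u$ priority 2, and let it move to a losing sink with probability $p$ and otherwise stay. Now *left* wins exactly when $p=0$, and *right* wins exactly when $p>0$. Sampling identifies $p$ within any finite set with arbitrarily high confidence, so (b) holds.

Suppose a policy wins with probability $x$ when $p=0$. For any $\delta>0$, it plays *left* within some fixed horizon with probability at least $x-\delta$. For small $p>0$, it still does so with probability at least $x-2\delta$. Its guarantee is therefore at most $\min(x,1-x)\le1/2$.

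### 3.4. Two Special Classes

Consider a rectangular set $\prod_\alpha\mathcal U_\alpha$ and an objective given by a deterministic parity automaton that reads states. Every model lifts to the product with the automaton. The lifted models form a compact set, which is in general not rectangular. Both theorems apply to this set. If acceptance means reaching an accepting sink, the product objective is reachability.

**Corollary 3.7.** *For rectangular sets with semialgebraic factors and deterministic parity automata, almost-sure and pointwise limit-sure analysis are in PSPACE. So is limit-sure analysis when the automaton accepts by reaching a sink.*

The second class bounds the total deviation from a rational nominal model $\bar P$.

**Proposition 3.8.** *Let $0\le R<2$ be rational, and let*

$$\mathcal U=\Bigl\{P:\operatorname{supp}(P)\subseteq\operatorname{supp}(\bar P),\ \sum_\alpha\|P_\alpha-\bar P_\alpha\|_1\le R\Bigr\}.$$

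*The almost-sure winning states for reachability can be found with $O(n^2)$ minimum-cut computations. One memoryless randomized policy wins from all of them.*

## 4. Lower Bounds

For a finite list of models, limit-sure analysis is in PSPACE (Chatterjee et al., 2025). The next theorem concerns the convex hull of such a list.

**Theorem 4.1.** *Limit-sure reachability is coNEXP-complete for polytopes. Hardness holds when $\mathcal U$ is a simplex, given either by its vertices or by linear constraints.*

In the reduction, the environment claims that an exponentially long accepting computation exists. The agent learns its middle configuration by sampling and challenges one half. This combines the bisection of Savitch (1970) with the stack encoding of Siegelmann & Sontag (1995). Describing exponentially long computations by linear real arithmetic goes back to Fischer & Rabin (1974).

**Theorem 4.2.** *Almost-sure and limit-sure analysis are PSPACE-hard for rectangular interval uncertainty and automata that accept by reaching a sink. Hence almost-sure reachability is PSPACE-hard for polytopes.*

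This proof adapts the QBF approach of van der Vegt et al. (2023).

**Remark 4.3.** The bound $m^n$ is nearly tight. Take $k$ consecutive states with $a$ actions each, followed by a losing sink. For each $\gamma\in\{1,\dots,a\}^k$, take a model in which action $\gamma_i$ advances from the $i$-th state and every other action reaches the target. Every proper subset of these models is almost-sure winning: play a missing $\gamma$. For the full set, the losses of any policy sum to 1. A witness therefore needs all $a^k$ models, while $n=k+2$ and $m=ka+2$.

## 5. Conclusion and Future Work

Almost-sure parity, limit-sure reachability and pointwise limit-sure parity remain decidable without rectangularity, because failure always has a finite witness. The main remaining question is whether $\mathit{Val}^s_{\mathcal U}=1$ is decidable for parity when positive probabilities can approach zero. The second example shows that finite sets of models cannot certify failure in that case. The exact complexity of limit-sure analysis for semialgebraic sets is also open.

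## A. Proof of Lemma 3.2

**(Size)** Take a tree at $s$ over $K$ with the fewest nodes. Suppose that the subtrees rooted at a node $v$ and at a proper descendant $v'$ are trees at the same state. Replace the first subtree by the second. The conditions imposed by ancestors of $v$ quantify universally over the models in a subtree, and the replacement only removes models. The result is a smaller trap tree, a contradiction.

Each branch thus has at most $n$ nodes. Every node has at most $m$ children, so there are at most $1+m+\dots+m^{n-1}\le m^n$ nodes.

**(Soundness)** Let $(X,Z,P)$ be the root and fix $\sigma$. For an exit $\alpha$, let $H_\alpha$ be the set of finite sequences of pairs that start at $s$, end with $\alpha$, and otherwise use only pairs of $Z$. Let $P(h)$ be the probability of $h\in H_\alpha$ under $\sigma$ and $P$, and define $Q(h)$ likewise. Let $\sigma_h$ be the continuation of $\sigma$ after $h$.

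In $P$, almost every run that uses no exit uses only pairs of $Z$. Almost all such runs lose, since $Z$ contains no good end component. Hence

$$\ell(\sigma,s,P)+\sum_\alpha\sum_{h\in H_\alpha}P(h)\ge1.\tag{1}$$

The objective is prefix-independent and $H_\alpha$ is prefix-free. So for every model $Q$ and exit $\alpha$,

$$\ell(\sigma,s,Q)\ge\sum_{h\in H_\alpha}Q(h)\,Q_\alpha[t_\alpha]\,\ell(\sigma_h,t_\alpha,Q).\tag{2}$$

For weak trees, we show by induction that every policy has positive loss in some model of the tree. If $\ell(\sigma,s,P)=0$, then (1) gives $\alpha$ and $h\in H_\alpha$ with $P(h)>0$. Condition 2 gives $Q(h)>0$ for every $Q$ in $\mathcal T_\alpha$. By induction, one of these models has $\ell(\sigma_h,t_\alpha,Q)>0$. Now (2) gives $\ell(\sigma,s,Q)>0$.

For strong trees, let $\eta\in(0,1]$ be a lower bound on the positive entries of all models in the tree. Let $P^v$ be the model at node $v$. We show by induction that a tree of height at most $d$ satisfies

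$$\sum_v\ell(\sigma,s,P^v)\ge\eta^d.$$

If the root has no exit, this follows from (1). Otherwise, condition 2 gives $Q(h)=P(h)$ for $Q$ in $\mathcal T_\alpha$ and $h\in H_\alpha$. Sum (2) over the nodes of each subtree, and apply the induction hypothesis and then (1):

$$\sum_v\ell(\sigma,s,P^v)\ge\ell(\sigma,s,P)+\sum_\alpha\sum_{h\in H_\alpha}P(h)\,\eta\cdot\eta^{d-1}\ge\eta^d.$$

A tree with $M$ nodes therefore gives $\mathit{Val}^s_F\le1-\eta^d/M$. ∎

## B. Proofs of Lemma 3.3 and Theorem 3.4

**Proof of Lemma 3.3.** We use the following observation.

> $(*)$ Let $\varnothing\ne X\subseteq W(K)$, and let $Z$ be the set of safe pairs in $\Lambda(X)$. If $(X,Z,P)$ is a trap, then some $Q\in K$ violates condition 2 of Definition 3.1, in the version for the chosen kind of tree.

Indeed, every exit $\alpha$ is unsafe and has its source in $W(K)$. So there are a state $t$ and a tree at $t$ over $K[(\alpha,t)]$. If all of $K$ satisfied condition 2, we could attach these trees to $(X,Z,P)$. This would give a tree over $K$ at a state of $W(K)$, which is impossible.

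**(Safety)** If $x\in W(K)$ had no safe pair, then $(\{x\},\varnothing,P)$ would contradict $(*)$. A safe pair followed by the edge $e=(\alpha,t)$ gives $t\in W(K[e])$ by definition. If $e\in E$, then $K[e]=K$.

**(Progress)** Exploration is a finite Markov chain. So almost every run on which it never ends is *fair* in the following sense. At each state visited infinitely often, every pair allowed by the final mode is used infinitely often, and every $P$-edge of that pair is taken infinitely often. Fix a fair run.

Suppose a component $D$ is selected. Only edges of $E$ are taken, so the run stays among the sources of $D$. Since $E\subseteq\operatorname{supp}(P)$, fairness and strong connectivity imply that it visits all of them infinitely often. The run wins because $D$ is good.

Suppose no component is selected. Let $X$ be the set of states visited infinitely often, and $Z$ the safe pairs in $\Lambda(X)$. By fairness, every $P$-edge of a pair in $Z$ lies in $E$ and ends in $X$. Thus $E$ and $\operatorname{supp}(P)$ coincide on $Z$. A good end component of $P$ inside $Z$ would then be a good end component of $E$ made of safe pairs, and would have caused a selection. Hence $(X,Z,P)$ is a trap.

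For weak trees, every $Q\in K$ satisfies condition 2 because its support contains $E$. This contradicts $(*)$, so the case does not occur. For strong trees, $Z\subseteq L$ gives the same contradiction. So $Z$ contains a pair outside $L$, and that pair is used infinitely often. ∎

**Proof of Theorem 3.4.**

**(Characterization)** Almost-sure winning passes to subsets. If it holds for all subsets of size at most $m^n$, then Lemma 3.2 excludes a weak tree.

Conversely, let $s\in W(\mathcal U)$ and put $K_E=\{Q\in\mathcal U:E\subseteq\operatorname{supp}(Q)\}$. Start with $E=\varnothing$ and play $\tau_{K_E,E}$. Whenever an edge outside $E$ is taken, add it to $E$ and start a new round. The true model almost surely lies in $K_E$. By (Safety), each round starts in $W(K_E)$. At most $mn$ rounds end, and by (Progress) the last round wins almost surely. The policy stores only $E$ and the selected component.

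**(Complexity)** By induction on $k$, the call $\mathit{Refute}(s,E,\varnothing,k)$ returns true exactly when there is a weak tree at $s$ over $K_E$ with at most $k$ nodes per branch. By Lemma 3.2, $k=n$ suffices. Each level of recursion uses polynomial space. An oracle call is a sentence in the existential theory of the reals, which is decidable in polynomial space (Canny, 1988). ∎

## C. Proofs of Lemma 3.5 and Theorem 3.6

In this appendix, $W$ and safety refer to strong trees.

**Proof of Lemma 3.5.** We prove the statement for $(E,L)$-consistent sets $K$. The induction is on the number of edges outside $E$ plus the number of pairs outside $L$. This suffices because every nonempty set is $(\varnothing,\varnothing)$-consistent. In the base case, no switch below can occur, so the induction hypothesis is not used.

Fix $\delta>0$, and list the finite-memory policies as $\pi_1,\pi_2,\dots$.

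*Continuing after a new edge.* Let $e=(\alpha,t)\notin E$ with $\alpha$ safe. Then $t\in W(K[e])$. If $\mu(K[e])>0$, the set $K[e]$ is $(E\cup\{e\},L)$-consistent. Applying the induction hypothesis to $\mu$ conditioned on $K[e]$ gives a finite-memory policy $\sigma_e$ with

$$\int_{K[e]}\ell(\sigma_e,t,P)\,d\mu(P)\le\delta.\tag{3}$$

If $\mu(K[e])=0$, any policy satisfies (3).

*Continuing with an exactly known row.* Fix $\alpha\notin L$ and $t\in W(K)$. Let $\mu_r$ be a regular conditional distribution of $P$ given $P_\alpha=r$. For almost every $r$, it is concentrated on $K_r=\{P\in K:P_\alpha=r\}$. This set is $(E,L\cup\{\alpha\})$-consistent, and $t\in W(K)\subseteq W(K_r)$.

By induction, for almost every $r$ there is a least index $j=j_{\alpha,t}(r)$ with $\int\ell(\pi_j,t,P)\,d\mu_r(P)<\delta$. Each of these integrals is measurable in $r$, so $j_{\alpha,t}$ is measurable. Integrating over $r$ gives

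$$\int\ell\bigl(\pi_{j_{\alpha,t}(P_\alpha)},t,P\bigr)\,d\mu(P)\le\delta.\tag{4}$$

*Replacing the row by samples.* Draw $P$ from $\mu$. Given $P$, draw independent samples $Y_{\alpha,1},Y_{\alpha,2},\dots$ from $P_\alpha$, for every pair $\alpha$. By the strong law of large numbers, $J=j_{\alpha,t}(P_\alpha)$ is almost surely equal to a measurable function of the sequence $(Y_{\alpha,i})_i$. Lévy's zero-one law then gives, for every integer $j$,

$$\Pr[J=j\mid Y_{\alpha,1},\dots,Y_{\alpha,N}]\longrightarrow\mathbf 1_{J=j}\quad\text{almost surely}.$$

Let $g_{\alpha,t}:\mathcal S^N\to\mathbb N$ return the index whose conditional probability exceeds $1/2$, or 1 if there is none. Choose $N$ so large that, for all $\alpha\notin L$ and $t\in W(K)$,

$$\Pr\bigl[g_{\alpha,t}(Y_{\alpha,1},\dots,Y_{\alpha,N})\ne j_{\alpha,t}(P_\alpha)\bigr]\le\delta.\tag{5}$$

*The policy.* Let $\sigma$ follow $\tau_{K,E}$ until the first of two events.

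- An edge $e\notin E$ is taken. Then $\sigma$ switches to $\sigma_e$.
- A pair $\alpha\notin L$ is used for the $N$-th time, and leads to $t$ by an edge of $E$. Then $\sigma$ switches to $\pi_j$, where $j$ is the value of $g_{\alpha,t}$ on the $N$ observed outcomes of $\alpha$.

In the second case, $t\in W(K)$ by Lemma 3.3. The policy is finite-memory: it records boundedly many outcomes and has finitely many continuations.

*The loss.* Realize the run so that, before the switch, the $i$-th use of $\alpha$ has outcome $Y_{\alpha,i}$. After the switch, use fresh randomness. Runs that never switch use each pair outside $L$ finitely often, so by Lemma 3.3 almost all of them win. Every other losing run belongs to one of the following events.

- The policy switches on $e$ and then loses. Almost surely this requires $P\in K[e]$, so the probability is at most $\delta$ by (3).
- The prediction $g_{\alpha,t}$ is wrong. This has probability at most $\delta$ by (5).
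- The policy switches at $(\alpha,t)$ with a correct prediction and then loses. Given $P$ and the past, the continuation loses with probability $\ell(\pi_{j_{\alpha,t}(P_\alpha)},t,P)$. So this event has probability at most $\delta$ by (4).

There are at most $mn$ events of each type. The expected loss is at most $3mn\delta$, which is below $\varepsilon$ for small $\delta$. ∎

**Lemma C.1.** *Let $K$ be nonempty and compact, with no strong tree at $s$ over $K$. Suppose that $P\mapsto1-\ell(\sigma,s,P)$ is lower semicontinuous on $K$ for every finite-memory $\sigma$. Then $\mathit{Val}^s_K=1$, and finite mixtures of finite-memory policies suffice.*

*Proof.* We use the following case of the minimax theorem of Fan (1953). Let $\mathcal X$ be a compact convex Hausdorff set and $\mathcal Y$ a convex set. Let $\varphi:\mathcal X\times\mathcal Y\to[0,1]$ be affine in each argument and lower semicontinuous in the first. Then $\min_x\sup_y\varphi=\sup_y\min_x\varphi$.

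Let $\mathcal X$ be the set of probability measures on $K$ with the weak topology. Let $\mathcal Y$ be the set of finite mixtures of finite-memory policies, and $\varphi$ the expected winning probability. The integral of a bounded lower semicontinuous function is lower semicontinuous in the measure, so the theorem applies. By Lemma 3.5, the left side equals 1. Restricting the right side to point masses proves the claim. ∎

**Proof of Theorem 3.6.**

**(Characterization)** Lemma 3.2 gives (b)⇒(a), and Lemma 3.5 gives (a)⇒(c). For (c)⇒(b), use the uniform prior on $F$.

For (a)⇒(d), note that $\mathcal U_\eta$ is compact and that the support is locally constant on it. Fix a finite-memory policy. Among models with a given support, the induced finite Markov chain has a fixed graph. The winning probability is the probability of reaching a fixed union of bottom components. It is given by a nonsingular linear system whose coefficients are continuous in $P$. It is therefore continuous on $\mathcal U_\eta$, and Lemma C.1 applies.

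For (d)⇒(e), choose $\sigma_k$ with loss at most $1/k$ on $\mathcal U_{1/k}$. Each model lies in $\mathcal U_{1/k}$ for all large $k$. Finally, (e)⇒(b) because pointwise convergence on a finite set is uniform.

**(Reachability)** Under a fixed policy, the probability of reaching $T$ within $k$ steps is a polynomial in $P$. The reachability probability is the supremum of these polynomials, so it is lower semicontinuous. By Lemma C.1, (a) implies $\mathit{Val}^s_{\mathcal U}=1$. This in turn implies (b).

**(Complexity)** To verify that (a) fails, guess a tree with at most $m^n$ nodes. At each node $v$, guess its state, its sets $X_v$ and $Z_v$, and a support $G_v$. The trap conditions and condition 1 of Definition 3.1 can be checked from these data. It remains to decide whether there are models $P^v$ such that

$$P^v\in\mathcal U,\qquad\operatorname{supp}(P^v)=G_v,\qquad P^{v'}_\beta=P^v_\beta\quad(v'\text{ below }v,\ \beta\in Z_v).$$

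For a polytope, this is a system of strict and non-strict linear inequalities of exponential size. Linear programming solves it in exponential time, so the complement problem is in NEXP. For a semialgebraic set, it is an existential sentence of exponential size. Enumerating the guesses and applying Canny's algorithm takes exponential space. ∎

## D. Proofs of Corollary 3.7 and Proposition 3.8

**Proof of Corollary 3.7.** The automaton is deterministic, so passing to the product preserves policies and winning probabilities. The almost-sure claim follows from Theorem 3.4.

In frozen mode, Algorithm 1 searches in polynomial space for a tree in which condition 2 is replaced by equality of supports on $Z$. Every strong tree is such a tree.

Conversely, for each original pair $\alpha$ and each support occurring in $\mathcal U_\alpha$, fix one row of $\mathcal U_\alpha$ with that support. In every model of the tree, replace each original row by its representative and lift the result to the product. By rectangularity, the new models are admissible. All supports are preserved, and rows of the same pair with equal supports become equal. The result is a strong tree. Lemma 3.2 and Theorem 3.6 finish the proof. ∎

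**Proof of Proposition 3.8.** For $V\subseteq\mathcal S$, let $Z(V)$ be the set of pairs $\alpha\in\Lambda(V)$ with $\bar P_\alpha[V]=1$. Start with $V=\mathcal S$. While there is a nonempty $X\subseteq V\setminus T$ with

$$\operatorname{cut}(X):=\sum_{\alpha\in Z(V)\cap\Lambda(X)}\bar P_\alpha[\mathcal S\setminus X]\le R/2,$$

remove $X$ from $V$. To find such a set, compute a minimum directed cut between $x$ and $T$ for each $x\in V\setminus T$. There are at most $n$ removals.

Let $X_1,X_2,\dots$ be the removed sets, and let $Z_i=Z(V)\cap\Lambda(X_i)$ at the time of removal. Each row of $Z_i$ puts mass at most $R/2<1$ outside $X_i$. Move this mass to one of the row's nominal successors in $X_i$, and leave all other rows nominal. The resulting model $P^i$ is at distance $2\operatorname{cut}(X_i)\le R$ from $\bar P$, and $(X_i,Z_i,P^i)$ is a trap.

Each exit of this trap has a nominal successor in some $X_j$ with $j<i$. All models $P^j$ with $j<i$ are nominal on $\Lambda(X_i)$. By induction on $i$, every state of $X_i$ therefore has a weak tree over $\{P^1,\dots,P^i\}$. So no removed state is almost-sure winning.

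On the final set $V$, play uniformly in $Z(V)$. Every state of $V\setminus T$ has such a pair, since otherwise its singleton would have cut 0. The play stays in $V$ in every model. If a bottom component $X$ avoided $T$ in some $P\in\mathcal U$, then $P$ would be at distance at least $2\operatorname{cut}(X)>R$ from $\bar P$. Hence $T$ is reached almost surely. ∎

## E. Proof of Theorem 4.1

Membership is Theorem 3.6. For hardness, fix a language in NEXP and an input. We construct an RMDP whose value is below 1 exactly when the input is accepted.

**The Machine.** Use a nondeterministic machine with two binary stacks, which has a unique accepting configuration and may idle there. For some $k$ polynomial in the input length, the input is accepted exactly when a computation of length $2^k$ leads from the initial to the accepting configuration.

Encode a stack $a_1\cdots a_j$, top first, by $\sum_i(2a_i+1)4^{-i}$. Encode control states by distinct rationals in $[0,1]$. A configuration becomes a point of $[0,1]^3$. The stack operations become linear equations between the old value $y$ and the new value $y'$:

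- pushing $a$ is $4y'=y+2a+1$;
- popping $a$ is $4y=y'+2a+1$;
- testing for emptiness is $y=y'=0$;
- doing nothing is $y=y'$.

Each rule $\rho$ is thus a system of equations $g(x,x')=0$. Scale them so that $|g|\le1$ on $[0,1]^6$. For $x,x'\in[0,1]^3$, write $x\to x'$ if the equations of some rule hold.

Since $y'\in[0,1]$, the equation for popping $a$ confines $y$ to $[(2a+1)/4,(2a+2)/4]$. The stack encodings in this interval are exactly those with top symbol $a$. So if $x$ encodes a configuration, then $x\to x'$ holds exactly when $x'$ encodes a successor. The input is therefore accepted if and only if there is a $\to$-path of length $2^k$ from $x_{\rm init}$ to $x_{\rm acc}$.

**An Auxiliary Polytope.** Take vectors $x_1,\dots,x_k$ and $u_0,v_0,\dots,u_k,v_k$ in $[0,1]^3$. Take scalars $b_1,\dots,b_k$ and $z_\rho$, one for each rule, in $[0,1]$. Impose $u_0=x_{\rm init}$, $v_0=x_{\rm acc}$ and

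$$\|(u_i,v_i)-(u_{i-1},x_i)\|_\infty\le b_i,\qquad\|(u_i,v_i)-(x_i,v_{i-1})\|_\infty\le1-b_i,$$

$$\sum_\rho z_\rho=1,\qquad|g(u_k,v_k)|\le1-z_\rho\quad\text{for each equation }g\text{ of }\rho.$$

After adding scaled slack coordinates, these constraints define a set $\Pi\subseteq[0,1]^d$ cut out of the cube by linear equations. It is nonempty: take all $b_i=1$, all $x_i=x_{\rm acc}$, and the idle rule.

Call $\theta\in\Pi$ *integral* if all $b_i$ and $z_\rho$ are 0 or 1. For integral $\theta$, the pair $(u_i,v_i)$ equals $(u_{i-1},x_i)$ if $b_i=0$ and $(x_i,v_{i-1})$ if $b_i=1$. Moreover, $u_k\to v_k$.

**The Simplex.** The parameters of the RMDP are nonnegative numbers with sum 1: a number $\lambda$, and two numbers $w_y^0,w_y^1$ for each of the $d$ coordinates $y$. For $\theta\in\Pi$, define $w(\theta)$ by $w_y^1=\theta_y/d$ and $w_y^0=(1-\theta_y)/d$.

Let $Cw=0$ be the following homogeneous system. First, all sums $w_y^0+w_y^1$ are equal. Second, for each equation $\sum_ya_y\theta_y=a_0$ of $\Pi$,

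$$d\sum_ya_yw_y^1=a_0\sum_y(w_y^0+w_y^1).$$

On the parameter simplex, $Cw=0$ holds exactly when $w=(1-\lambda)w(\theta)$ for some $\theta\in\Pi$. Scale $C$ so that its entries lie in $[-1/2,1/2]$.

**The RMDP.** A *toss of $y$* is a state with one action. It moves to a successor for outcome 1 with probability $w_y^1$, moves to a successor for outcome 0 with probability $w_y^0$, and otherwise stays. If $w=(1-\lambda)w(\theta)$ and $\lambda<1$, the toss almost surely ends, with outcome 1 with probability $\theta_y$. The initial state is $s_0$ and the target is $\top$.

- At $s_0$, each row $C_h$ of $C$ gives a sampling action. It moves to $s_0'$ with probability $1/2+C_hw$ and otherwise stays. The state $s_0'$ returns to $s_0$.
- At $s_0$, the action *quit* moves to a state $q$. From $q$, the run reaches $\top$ with probability $1-\lambda$ and otherwise stays.
- At $s_0$, the action *go* moves to $\top$ with probability $\lambda$ and otherwise to $s_1$.
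- At $s_i$, for $1\le i\le k$, three sampling actions toss the three coordinates of $x_i$. Outcome 0 leads to $s_i$. Outcome 1 leads to $s_i'$, which returns to $s_i$.
- At $s_i$, each of two *challenge* actions $\gamma_i\in\{0,1\}$ tosses $b_i$. The run continues to $s_{i+1}$ if the outcome is $\gamma_i$, and to $\top$ otherwise.
- At $s_{k+1}$, there is one action for each coordinate $b_i$ and each coordinate $z_\rho$. It tosses that coordinate twice. The run reaches $\top$ if the outcomes differ, and otherwise returns to $s_{k+1}$.

All rows are affine in $(\lambda,w)$, so $\mathcal U$ is the convex hull of $2d+1$ explicit models. Add an unreachable row equal to $(\lambda,w)$. The parametrization is then injective, so $\mathcal U$ is a simplex. Both of its descriptions are computable in polynomial time.

**Claim 1.** *If the input is accepted, then $\mathit{Val}^{s_0}_{\mathcal U}<1$.*

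Fix an accepting computation of length $2^k$. For $\gamma\in\{0,1\}^k$, bisect it $k$ times, keeping the first half at step $i$ if $\gamma_i=0$ and the second half otherwise. Let $x_i$ be the midpoint used at step $i$, and $(u_i,v_i)$ the endpoints kept. Put $b=\gamma$, and let $z$ select the rule of the one remaining step. This gives an integral point $\theta^\gamma\in\Pi$ in which $x_i$ depends only on $\gamma_1,\dots,\gamma_{i-1}$.

Let $P^\gamma$ be the model with parameters $(0,w(\theta^\gamma))$, and let $P^*$ be the model with $\lambda=1$. We build a strong trap tree from these models.

- The root is the trap on $\{s_0,s_0'\}$ with model $P^*$ and exits *quit* and *go*. All models used have $Cw=0$, so they agree on its other pairs.
- The exit *quit* is answered by the trap $\{q\}$ in $P^*$, which has no exits. The exit *go* is answered by the node for the empty prefix, defined next.
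- For $i\le k$, the node for a prefix $\gamma_1\cdots\gamma_{i-1}$ consists of $s_i$, $s_i'$ and the three sampling tosses. Its exits are the two challenges. Its subtree uses only models $P^\gamma$ that extend the prefix. These share $x_i$, so they agree on all its other pairs.
- The challenge $\gamma_i$ is answered by its toss state with $Z=\varnothing$, followed by the node for $\gamma_1\cdots\gamma_i$ at $s_{i+1}$. This subtree uses only models that extend the longer prefix. They have $b_i=\gamma_i$, so the edge to $s_{i+1}$ has positive probability.
- The node for a full string $\gamma$ consists of all states reachable from $s_{k+1}$ in $P^\gamma$, with no exits. It avoids $\top$ because $\theta^\gamma$ is integral.

Lemma 3.2 proves the claim.

**Claim 2.** *If the input is rejected, then $\mathit{Val}^{s_0}_{\mathcal U}=1$.*

By Theorem 3.6, it suffices to treat a finite set $F\subseteq\mathcal U$. Each sampled quantity then has finitely many possible values. The agent can therefore determine all the quantities needed below with total error probability at most any given $\varepsilon>0$. We show that she wins on almost every run without an error.

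She first determines $Cw$. If $Cw\neq0$, then $\lambda<1$ and *quit* wins. Otherwise she plays *go*, which wins if $\lambda=1$. It remains to consider $\lambda<1$ and $w=(1-\lambda)w(\theta)$ with $\theta\in\Pi$.

On arrival at $s_i$, she holds a pair $(u,v)$ such that no $\to$-path of length $2^{k-i+1}$ leads from $u$ to $v$. Initially this pair is $(x_{\rm init},x_{\rm acc})$. She determines $x_i$. At least one of $(u,x_i)$ and $(x_i,v)$ has no path of length $2^{k-i}$. She keeps such a pair and plays the corresponding challenge, 0 for the first and 1 for the second.

Suppose she reaches $s_{k+1}$. If $\theta$ were integral, every $b_i$ would equal her challenge, so her final pair would be $(u_k,v_k)$. But $u_k\to v_k$, contrary to her invariant. Hence some $b_i$ or $z_\rho$ lies strictly between 0 and 1. By cycling through the actions at $s_{k+1}$, she reaches $\top$ almost surely. ∎

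## F. Proof of Theorem 4.2

Take a quantified Boolean formula in prenex CNF, with $r$ clauses and $k$ universal variables. The RMDP has a hub state. Each action at the hub leads to its own outcome states, which return to the hub. The actions are two deterministic choices, a fair coin, and one coin for each clause $j$. The coin of clause $j$ shows heads with probability $p_j\in[0,1]$, and these parameters range independently.

An automaton of polynomial size enforces the following protocol and rejects any deviation.

1. The variables are assigned in order, existential ones by the agent's choice and universal ones by the fair coin. After each assignment, the coin of every clause containing the literal just made true is tossed once. Heads causes acceptance.
2. For $j=1,\dots,r$, coin $j$ is tossed until it shows tails. The automaton then accepts.

If the formula is true, the agent follows a winning strategy for it. Any run that reaches phase 2 has then seen tails on every clause coin. If such a history has positive probability, all $p_j$ are below 1, and phase 2 ends almost surely. So she wins almost surely in every model.

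If the formula is false, fix a falsifying strategy for the universal variables and any policy of the agent. Consider the model with all $p_j=0$. With probability at least $2^{-k}$, all fair tosses in phase 1 agree with the falsifying strategy. On this event, either the agent deviates in phase 1 and loses, or phase 2 starts with some coin $j$ never tossed.

A history of the second kind has the same probability in the model where $p_j=1$ and all other parameters are 0. In that model it is losing. The losses in these $r+1$ models thus sum to at least $2^{-k}$, so their value is below 1.

Finally, the product with the automaton has a polytope of models and a reachability objective. This proves the second assertion. ∎
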